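# A short proof of the uniform bounds on the limiting and marginal derivatives of the analytic center solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear program with strictly feasible primal and dual, Holder and Caron proved that the limiting derivative of the weighted primal central path is bounded uniformly over normalized weights. We give a short proof that bounds the tangent of the path before any limit is taken. It uses neither the optimal partition nor a formula for the limiting derivative. The resulting bound holds along the whole path, and its constant depends only on the constraint matrix and the cost vector. The same identity that bounds the tangent also gives their bound on the marginal derivatives with respect to the right-hand side.

*Keywords:* Weighted central path; Analytic center; Sensitivity analysis

## 1. Introduction

We study the pair of linear programs

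$$
\text{(LP)}\quad \min\{cx : Ax=b,\ x\ge 0\},\qquad\qquad \text{(LD)}\quad \max\{yb : yA+s=c,\ s\ge 0\},
$$

in which $A\in\mathbb R^{m\times n}$ has rank $m$, the vectors $x$ and $b$ are columns, and $c$, $y$ and $s$ are rows. The data $A$ and $c$ are fixed throughout. Following [4], we call $b$ *admissible* when (LP) has a feasible point with $x>0$ and (LD) has one with $s>0$. We write $\|\cdot\|$ for the Euclidean norm; another choice would change only the constants.

For admissible $b$, weights $\omega\in\mathbb R^n_{++}$ and $\mu>0$, the system

$$
Ax=b,\qquad yA+s=c,\qquad x_is_i=\mu\omega_i\quad(i=1,\dots,n),\qquad x>0,\ s>0 \tag{1}
$$

has exactly one solution, which is a smooth function of $\mu$. Its primal part $x(\mu,b,\omega)$ traces the *omega central path*. As $\mu\to0^+$, this path converges to the *omega analytic center solution* $x^*(b,\omega)$. For these standard facts see [1,3,7].

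Let $D_\mu x(\mu,b,\omega)$ be the derivative with respect to $\mu$. The *limiting derivative*, and the *marginal derivative* in a direction $\delta b\in\mathbb R^m$, are

$$
D_{\mu^+}x^*(b,\omega)=\lim_{\mu\to0^+}D_\mu x(\mu,b,\omega),\qquad
D_{\rho^+}x^*(b,\omega)=\lim_{\rho\to0^+}\frac{x^*(b+\rho\,\delta b,\omega)-x^*(b,\omega)}{\rho}.
$$

Since $A$ has full row rank, $b+\rho\,\delta b$ is admissible for small $\rho$. The first limit exists by [1,3,12] and the second by [5]. We need these existence results only to give the notation a meaning, because our estimates are proved before the limits are taken.

The main theorem of Holder and Caron [4, Theorem 1] says that, for each admissible $b$, the limiting derivative is bounded over $\{\omega>0:\|\omega\|=1\}$. Their proof splits the derivative according to the optimal partition and quotes a formula for each of the two blocks. One block is estimated through an auxiliary dual centering problem. The other is estimated by extending Stewart's bound on scaled pseudoinverses [9] to matrices of deficient rank. To bound the marginal derivative [4, Theorem 2], they follow the change in the optimal partition and pass to the central path of a second linear program.

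Our proof replaces these steps with one identity and its derivative. The tools are classical. Lemma 1 is a vector form of the weighted least-squares bound of Dikin [2], Stewart [9] and Todd [10]. We prove it in full by Stewart's sign argument, which also occurs within the proof of [4, Lemma 2]. The tangent $d$ of the path is a multiple of an affine-scaling direction, and the inequality $\|d\|\le C|cd|$ that we derive for it is known for such directions from Tseng and Luo [11]; see also [6,8]. The accompanying estimate of $cd$ is the weighted form of a familiar bound on the growth of the objective along the central path. Our contribution is the observation that these two estimates give the theorem of [4] directly, together with a brief derivation of both.

Section 2 proves the main theorem with a constant that serves for all $\mu>0$ and all admissible $b$. For fixed $b$ and $\omega$, boundedness over all $\mu>0$ was shown by Güler [3]. Section 3 treats the marginal derivatives, for which uniform bounds are also given by Holder, Sturm and Zhang [5].

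## 2. Bounding the limiting derivatives

We begin with a lemma that holds for a matrix of any rank.

**Lemma 1.** *For every real matrix $M$ with $n$ columns there is a constant $\kappa(M)>0$ such that $\|d\|\le\kappa(M)\|Md\|$ whenever $d\in\mathbb R^n$ and $w\in\mathbb R^n_{++}$ satisfy*

$$
\sum_{i=1}^n w_id_ig_i=0\qquad\text{for all } g\in\operatorname{null}(M). \tag{2}
$$

**Proof.** Otherwise there are pairs $(d^k,w^k)$ satisfying (2) with $\|d^k\|>k\|Md^k\|$. After scaling and passing to a subsequence, $\|d^k\|=1$ and $d^k\to g$. Then $g\ne0$ and $Mg=0$. For large $k$ we have $d^k_ig_i>0$ at every index $i$ with $g_i\ne0$. Hence $\sum_i w^k_id^k_ig_i>0$, contrary to (2). $\square$

If $Ag=0$, then (1) gives $cg=sg$. Every point $x=x(\mu,b,\omega)$ therefore satisfies

$$
cg=\mu\sum_{i=1}^n\frac{\omega_ig_i}{x_i}\qquad\text{for all } g\in\operatorname{null}(A). \tag{3}
$$

The main result comes from differentiating this identity. Let $\hat A$ denote the matrix $A$ with $c$ appended as an extra row.

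**Theorem 1.** *For all admissible $b$, all $\omega\in\mathbb R^n_{++}$ and all $\mu>0$,*

$$
\|D_\mu x(\mu,b,\omega)\|\le\kappa(\hat A)\sum_{i=1}^n\omega_i .
$$

*In particular, for every admissible $b$,*

$$
\sup\{\|D_{\mu^+}x^*(b,\omega)\| : \omega>0,\ \|\omega\|=1\}\le\sqrt n\,\kappa(\hat A)<\infty .
$$

**Proof.** Write $x=x(\mu,b,\omega)$ and $d=D_\mu x(\mu,b,\omega)$. Since $Ax=b$ along the path, $Ad=0$. Dividing (3) by $\mu$ and differentiating, with $g$ held fixed, gives

$$
cg=\mu^2\sum_{i=1}^n\frac{\omega_id_ig_i}{x_i^2}\qquad\text{for all } g\in\operatorname{null}(A). \tag{4}
$$

Now fix $\mu$. The left side of (4) vanishes for $g\in\operatorname{null}(\hat A)$, so Lemma 1 applies with $w_i=\omega_i/x_i^2$ and yields

$$
\|d\|\le\kappa(\hat A)\|\hat Ad\|=\kappa(\hat A)\,|cd|. \tag{5}
$$

Next take $g=d$ in (3) and (4). With $u_i=\mu d_i/x_i$, they read $cd=\sum_i\omega_iu_i$ and $cd=\sum_i\omega_iu_i^2$. Since $2u_i-u_i^2\le1$,

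$$
0\le cd=\sum_{i=1}^n\omega_i(2u_i-u_i^2)\le\sum_{i=1}^n\omega_i. \tag{6}
$$

Inequalities (5) and (6) prove the first assertion. For the second, use $\sum_i\omega_i\le\sqrt n\,\|\omega\|$ and let $\mu\to0^+$. $\square$

The constant is free of $b$, but it cannot be made free of $c$. For $A=(0\ \ 1)$, $b=1$ and $c=(\varepsilon,0)$ with $\varepsilon>0$, the path is $x=(\mu\omega_1/\varepsilon,\,1)^T$, and its derivative has norm $\omega_1/\varepsilon$.

## 3. Bounding the marginal derivatives

The left side of (3) does not involve $b$. We can therefore compare two right-hand sides by subtraction, and the weights need not be normalized.

**Theorem 2.** *For all admissible $b$ and $b'$ and all $\omega\in\mathbb R^n_{++}$,*

$$
\|x^*(b',\omega)-x^*(b,\omega)\|\le\kappa(A)\|b'-b\|.
$$

*In particular, for every admissible $b$ and every direction $\delta b$,*

$$
\sup\{\|D_{\rho^+}x^*(b,\omega)\| : \omega>0\}\le\kappa(A)\|\delta b\|<\infty .
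$$

**Proof.** Fix $\mu>0$, and put $x=x(\mu,b,\omega)$ and $x'=x(\mu,b',\omega)$. Subtracting (3) at $x'$ from (3) at $x$ and dividing by $\mu$ gives

$$
\sum_{i=1}^n\frac{\omega_i}{x_ix_i'}\,(x_i'-x_i)\,g_i=0\qquad\text{for all } g\in\operatorname{null}(A).
$$

By Lemma 1,

$$
\|x'-x\|\le\kappa(A)\|A(x'-x)\|=\kappa(A)\|b'-b\|.
$$

Letting $\mu\to0^+$ proves the first assertion. For the second, take $b'=b+\rho\,\delta b$, divide by $\rho$, and let $\rho\to0^+$. $\square$
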